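# Change-point estimation from indirect observations: random locations and the price of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal made of one jump and a smooth background is observed after a linear transform, in white noise. The existing minimax theory lets the background be chosen with knowledge of where the jump is. We ask what happens when it cannot be: the background is still arbitrary in a Sobolev ellipsoid, but the location is drawn from an unknown law of dimension $d\in[0,1]$. For degree of ill-posedness $\beta>3/2$ we find the minimax rate, which is polynomially faster than the worst-case rate whenever $d>0$, and the exact constant for the uniform law. We then determine the price of adapting to the smoothness and to the law. It has a phase transition at $\beta=5/2$. Above this value every $d>0$ makes adaptation free. At and below it, a power of the logarithm is lost for every $d<1$. A single estimator attains all these adaptive rates.

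**Résumé.** Nous estimons un point de rupture observé indirectement, dont la position suit une loi inconnue de dimension $d$. Pour un degré de problème mal posé $\beta>3/2$, nous obtenons la vitesse minimax, ainsi que la constante exacte pour la loi uniforme. Le prix de l'adaptation présente une transition de phase en $\beta=5/2$.

## 1 Introduction

Two examples lead to the question of this paper.

**Problem 1.** [*A jump in a blurred signal.*] We observe
$$dY(t)=(\mathcal K f)(t)\,dt+\varepsilon\,dW(t),\qquad f(t)=aV(t-\theta)+q(t),\quad t\in[0,1].\tag{1}$$
Here $\mathcal K$ is a periodic convolution, $V$ is the saw-tooth function, $q$ is an unknown smooth periodic background and $W$ is a Wiener process. The goal is to locate the jump $\theta$. When $\mathcal K$ is integration of order $\alpha$, this amounts to locating a jump in the $\alpha$-th derivative of a directly observed signal.

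**Problem 2.** [*Delay estimation with a random emission time.*] For a known periodic signal $S$ we observe
$$dY(t)=[aS(t-\theta)+q(t)]\,dt+\varepsilon\,dW(t),\quad t\in[0,1].\tag{2}$$
An experimenter who emits $S$ at a uniformly distributed instant makes $\theta$ uniform, whatever the true delay and the background may be.

In both problems the least favourable background of the usual minimax theory is a narrow bump placed exactly at $\theta$. A background that has nothing to do with the jump will rarely be so well aimed. *How accurately can $\theta$ be estimated when the background is arbitrary but does not know where the jump is? And must one still pay for adaptation?*

The worst-case theory is well developed. Korostelev (1987) treated direct observations. Neumann (1997) and Goldenshluger, Tsybakov and Zeevi (2006) obtained minimax rates in convolution models. Goldenshluger, Juditsky, Tsybakov and Zeevi (2008a), hereafter GJTZ, reduced (1) and (2) to a sequence model with degree of ill-posedness $\beta$ and nuisance smoothness $s$. For $\beta>3/2$ they found the rate $\varepsilon^{(2s+3)/(2\beta+2s)}$. Their companion paper (2008b) gives the optimal adaptive rates, which carry an extra logarithmic factor, as in pointwise estimation (Lepski 1990, Brown and Low 1996). For change-points in derivatives see also Cheng and Raimondo (2008) and Bengs and Holzmann (2019).

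Averaging is known to help adaptation in other problems. Cai and Low (2005) average the error of a function estimator over a shrinking interval and find when the logarithm disappears. Bauer and Reiß (2008) select a regularization parameter without logarithmic loss under a Gaussian prior on the whole signal. Here the function remains adversarial and only one real parameter is random, in the spirit of smoothed analysis (Spielman and Teng 2004). Its law is unknown and may be singular.

We assume only that this law gives mass at most $M|I|^d$ to each interval $I$. We show that the minimax rate is then $\varepsilon^{(2s+3+d)/(2\beta+2s+d)}$, and for the uniform law we compute the exact constant. Our main result is the price of adaptation for all $\beta>3/2$ and $d\in[0,1]$. It reveals a second critical value, $\beta=5/2$, which plays no role in the worst-case rates. Adaptation is free if and only if $d=1$, or $d>0$ and $\beta>5/2$. Thus stronger blurring slows estimation but makes adaptation easier.

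Section 2 sets up the model and Section 3 states the results. Section 4 contains the proofs, and the Appendix collects auxiliary facts.

## 2 Sequence space problem formulation

Let $\mathbb T=\mathbb R/\mathbb Z$. For $t\in\mathbb T$, let $|t|$ be its distance to $0$. Put $e(x)=\exp(2\pi ix)$ and $\mathbf e_t=(e(kt))_{k\ge1}$. The model of GJTZ is
$$y=a\,\mathbf e_\theta+g+\zeta,\qquad \zeta_k=\varepsilon\sigma_k\xi_k,\quad k\ge1.\tag{3}$$
The real and imaginary parts of the $\xi_k$ are independent $\mathcal N(0,1)$ variables, and $a\ne0$ is a fixed real number. The nuisance sequence belongs to
$$G_s(L)=\Big\{g:\ \sum_{k\ge1}k^{2s}|g_k|^2\le L^2\Big\},\qquad s>-1/2 .$$

**Assumption (A).** For some $\beta>3/2$ and $0<\underline\sigma\le\bar\sigma$, we have $\underline\sigma k^\beta\le\sigma_k\le\bar\sigma k^\beta$ for all $k$.

**Assumption (B).** The sequence $g$ is deterministic. The location $\theta$ is independent of the noise, and its law belongs to
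$$\mathcal P_d=\{\nu:\ \nu(I)\le M|I|^d\text{ for every arc }I\text{ of length }|I|>0\},$$
where $d\in[0,1]$ and $M\ge4$ is fixed.

This is Frostman's condition. The class $\mathcal P_0$ contains all laws and so gives back the worst-case problem. The class $\mathcal P_1$ consists of the laws with density at most $M$.

Suppose that $q$ has Sobolev smoothness $r$. By GJTZ (Section 2), Problem 1 with Fourier multipliers of order $k^{-\alpha}$ reduces to (3) with $\beta=\alpha+1$ and $s=r-1$. Problem 2 with $|S_k|\asymp k^{-\alpha}$ reduces to (3) with $\beta=\alpha$ and $s=r-\alpha$. We take $\beta>3/2$ because this is the zone in which the nuisance affects the exponent of the worst-case rate.

## 3 Main results

Below, $C$ and $c$ are positive constants that depend only on $\beta,s,d,M,\underline\sigma,\bar\sigma$ and may change from line to line. All statements hold for $\varepsilon$ below a threshold that may also depend on $a$ and $L$. We write $\Lambda=\ln\varepsilon^{-1}$.

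### 3.1 Preliminaries

**Complexity measures.** For a class of laws $\mathcal P$ define
$$\mathcal R[\hat\theta;\mathcal P]=\sup_{g\in G_s(L),\ \nu\in\mathcal P}\Big(\int E_{\theta,g}|\hat\theta-\theta|^2\,\nu(d\theta)\Big)^{1/2},\qquad \mathcal R^*[\mathcal P]=\inf_{\hat\theta}\mathcal R[\hat\theta;\mathcal P].$$
The class containing only the uniform law is denoted by $\mathcal U$. None of our estimators uses $a$, and the lower bounds hold even if $a$ is known. Put $\gamma=2\beta+2s+d$ and
$$N_*=(L/\varepsilon)^{2/\gamma},\qquad \psi=\psi_\varepsilon(d)=\frac{\varepsilon N_*^{\beta-3/2}}{|a|}=|a|^{-1}L^{\frac{2\beta-3}{2\beta+2s+d}}\,\varepsilon^{\frac{2s+3+d}{2\beta+2s+d}}.\tag{4}$$

**Contrast functions.** Like GJTZ, we use periodograms on dyadic spectral windows. For a level $j\ge2$, let $N_j=2^j$ and
$$F_jx(u)=\frac1{N_j}\sum_{k=N_j+1}^{2N_j}x_k\,e(-ku),\qquad \kappa_j(u)=1+\frac{N_j}{(1+N_j|u|)^2}.$$
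The seminorm
$$\|x\|_{j,t}^2=\int_{\mathbb T}|F_jx(u)|^2\,\kappa_j(u-t)\,du$$
adds the global mean of the periodogram of $x$ to its local mean near $t$. The noise size at level $j$ and the misfit of a candidate $(b,t)\in\mathbb R\times\mathbb T$ are
$$\rho_j=2^{\beta+1/2}\bar\sigma\,\varepsilon N_j^{\beta-1/2},\qquad D_j(b,t)=\rho_j^{-2}\|y-b\,\mathbf e_t\|_{j,t}^2 .$$

Let $J$ be the largest $j$ with $\rho_j\le1/\Lambda$, and let $\tilde\theta$ maximize $|F_Jy|$. All our estimators take values in the localizer
$$\mathcal I=\{t:\ |t-\tilde\theta|\le1/N_J\}.$$

### 3.2 Minimax estimation

Let $j_*$ be the smallest $j$ with $N_j\ge N_*$. Let $(\hat a_*,\hat\theta_*)$ minimize $D_{j_*}$ over $\mathbb R\times\mathcal I$.

**Theorem 1.** *For every $d\in[0,1]$, $\ \mathcal R[\hat\theta_*;\mathcal P_d]\le C\psi_\varepsilon(d)$.*

**Theorem 2.** *For every $d\in[0,1]$, $\ \mathcal R^*[\mathcal P_d]\ge c\,\psi_\varepsilon(d)$.*

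For the uniform law the constant can be identified.

**Theorem 3.** *Suppose that $\sigma_k/k^\beta\to\sigma$, and define $N_0$ by*
$$N_0^{2\beta+2s+1}=\frac{(s+2)(2\beta+2s+1)}{2(2\beta+s-1)}\,\frac{L^2}{\sigma^2\varepsilon^2}.$$
*Then, as $\varepsilon\to0$,*
$$\mathcal R^*[\mathcal U]=(1+o(1))\left[\frac{(s+2)(2\beta-3)}{2\beta+s-1}\right]^{1/2}\frac{\sigma\varepsilon N_0^{\beta-3/2}}{2\pi|a|}.$$

**Remarks:**

1. At $d=0$, Theorems 1 and 2 recover the rate of GJTZ. A location of dimension $d$ is worth $d/2$ additional derivatives of the background. In Problem 2, a random emission time secures the rate $\psi_\varepsilon(1)$ for every fixed delay.

2. Theorem 3 uses a Gaussian least favourable prior, as in Pinsker (1980). In shift estimation with unknown shape, such constants appear in the second-order term of the risk (Dalalyan, Golubev and Tsybakov 2006). Here one appears in the leading term.

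### 3.3 Adaptive estimation

**Estimator construction.** Put $K=48\beta$. Let $(\hat j,\hat a,\hat\theta)$ minimize
$$\operatorname{Crit}(j,b,t)=Kj+\max_{j\le q<J}\ \sum_{l=j}^{q}\big(D_l(b,t)-K\big)\tag{5}$$
over $2\le j<J$, $b\in\mathbb R$ and $t\in\mathcal I$. The criterion looks for a single harmonic that explains the data from level $J-1$ down to as low a level as possible. It depends only on $\varepsilon$, $\beta$ and $\bar\sigma$.

**Risk bounds.** Define
$$\lambda=\lambda_\varepsilon(d)=\begin{cases}1,& d=1,\ \text{ or }\ d>0\text{ and }\beta>5/2,\\[2pt] \Lambda^{(2s+3)/(2\gamma)},&0<d<1\text{ and }\beta=5/2,\\[2pt] \Lambda^{(2s+3+d)/(2\gamma)},& d=0,\ \text{ or }\ d<1\text{ and }\beta<5/2.\end{cases}\tag{6}$$

**Theorem 4.** *For all $a\neq0$, $s>-1/2$, $L>0$ and $d\in[0,1]$, the estimator defined by (5) satisfies*
$$\mathcal R[\hat\theta;\mathcal P_d]\le C\lambda_\varepsilon(d)\,\psi_\varepsilon(d).$$

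**Lower bounds.** None of the logarithmic factors in (6) can be reduced.

**Theorem 5.** *Let $d=0$, or let $0<d<1$ and $\beta\le5/2$. For every $\eta>0$ there is $c_\eta>0$ such that, for small $\varepsilon$ and every estimator $\check\theta$,*
$$\mathcal R[\check\theta;\mathcal U]\le\varepsilon^\eta\psi_\varepsilon(d)\quad\Longrightarrow\quad\mathcal R[\check\theta;\mathcal P_d]\ge c_\eta\,\lambda_\varepsilon(d)\,\psi_\varepsilon(d).$$

**Remarks:**

1. For $d<1$ the ratio $\psi_\varepsilon(1)/\psi_\varepsilon(d)$ is of the order of a positive power of $\varepsilon$. So Theorem 5 applies to every estimator that comes within a power of $\Lambda$ of the optimal rate for the uniform law. Together with Theorems 2 and 4, this shows that (6) is the price of adaptation, up to constants.

2. The value $5/2$ has an informal explanation. To displace the apparent jump by $\delta$, the background must imitate $a(e(k\delta)-1)e(kx)$ up to some frequency $N$, at a point $x$ chosen in advance. If the jump misses $x$ by $u$, a remainder of size $|a|\delta uk^2$ is left. Its squared signal-to-noise ratio is of order $(a\delta u/\varepsilon)^2\sum_{k\le N}k^{4-2\beta}$. For $\beta<5/2$ the top frequencies dominate this sum, and a miss of order $1/N$ goes unnoticed. For $\beta>5/2$ the low frequencies expose the imitation unless $u\ll1/N$, which is unlikely as soon as $d>0$. Proposition 2 makes this precise.

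3. Theorem 5 holds even when $a$, $s$ and $L$ are known, so ignorance of $d$ alone forces the full price. For $\beta\le5/2$ we do not determine the price when $d\in(0,1)$ is known and only $(s,L)$ is unknown.

### 3.4 Application to derivative change-point estimation

Suppose that the derivative of order $\alpha>1/2$ of a directly observed signal is a jump plus a background of Sobolev smoothness $r>1/2$. The minimax rate is
$$\varepsilon^{(2r+1+d)/(2r+2\alpha+d)},$$
and the critical order for adaptation is $\alpha=3/2$.

Take $r=1$. A kink ($\alpha=1$) is located at rate $\varepsilon^{4/5}$ if its position has a bounded density, against $\varepsilon^{3/4}$ in the worst case. Adaptation costs a logarithmic factor for every $d<1$. For a jump in the second derivative the two rates are $\varepsilon^{4/7}$ and $\varepsilon^{1/2}$, and adaptation is free for every $d>0$.

## 4 Proofs of main results

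We call an event *negligible* if its probability is $o(\varepsilon^A)$ for every $A$, uniformly in $\theta$ and $g\in G_s(L)$. Since the loss is bounded, such events contribute $o(\psi^2)$ to the squared risk.

### 4.1 Preliminary results

For integer $j$ put $h_j=\rho_j/(|a|N_j)$ and $z_j=N_j/N_*$. By (4),
$$h_j\asymp\psi\,z_j^{\beta-3/2},\qquad L^2N_j^{-2s-1-d}\asymp\rho_j^2\,z_j^{-\gamma}.\tag{7}$$

The first lemma is proved in the Appendix.

**Lemma 1.** *Let $j\ge2$.*

*(i) If $|t-t'|\le1/N_j$, then $\|x\|_{j,t}\le2\|x\|_{j,t'}$.*

*(ii) We have $\int|F_jx|^2\le\|x\|_{j,t}^2\le3\sup|F_jx|^2$. For $\nu\in\mathcal P_d$,*
$$\int\|x\|_{j,t}^2\,\nu(dt)\le CN_j^{1-d}\int|F_jx|^2 .$$

*(iii) If $g\in G_s(L)$, then $\sup|F_jg|\le CLN_j^{-s-1/2}$ and $\int|F_jg|^2\le CL^2N_j^{-2s-2}$.*

*(iv) For fixed $\theta$, the variables $V_j=\rho_j^{-2}\|\zeta\|_{j,\theta}^2$ are independent and $E\exp(V_j/6)\le2$.*

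In particular, for $g\in G_s(L)$ and $\nu\in\mathcal P_d$,
$$\int\|g\|_{j,\theta}^2\,\nu(d\theta)\le C\rho_j^2z_j^{-\gamma}.\tag{8}$$

Let $\chi=(2s+1)/(4\beta+4s)$, and let $\bar n$ be the largest $j$ with $\rho_j\le|a|\varepsilon^\chi$. Since $(1-\chi)/(\beta-1/2)>1/(\beta+s)\ge2/\gamma$, Lemma 1 gives
$$j_*\le\bar n<J\le C\Lambda,\qquad \|g\|_{l,\theta}\le\rho_l\quad\text{for all }l\ge\bar n\text{ and all }\theta.\tag{9}$$

**Proposition 1.** *The complement of $\mathcal A=\{\theta\in\mathcal I\}$ is negligible.*

**Proof:** We have $F_J\mathbf e_\theta(\theta)=1$ and $|F_J\mathbf e_\theta(u)|\le(2N_J|u-\theta|)^{-1}$. Hence $\mathcal A$ occurs whenever $\sup|F_J(g+\zeta)|\le|a|/4$. By Lemma 1(iii), $\sup|F_Jg|\to0$. By Lemma 3 of the Appendix,
$$P\{\sup|F_J\zeta|>|a|/8\}\le CN_J\exp(-a^2\Lambda^2/256).\qquad\blacksquare$$

On $\mathcal A$, every $t\in\mathcal I$ satisfies $|t-\theta|\le1/N_j$ for all $j<J$.

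The next lemma uses Prony's device of a polynomial that annihilates given harmonics. Part (ii) implies that one background cannot displace two distinct nearby locations in the same direction without leaving a trace.

**Lemma 2.** *There are absolute constants $C_0\ge1$ and $c_0\in(0,1)$ such that the following holds for all $j\ge2$ and all real $b,b_1,b_2$.*

*(i) If $|t-\theta|\le1/N_j$, then*
$$|a-b|+|a|N_j|t-\theta|\le C_0\|a\mathbf e_\theta-b\mathbf e_t\|_{j,\theta}.$$

*(ii) Let $\theta_2=\theta_1+\Delta$, $t_1=\theta_1+\delta_1$ and $t_2=\theta_2+\delta_2$. If $\delta_1\delta_2>0$ and $2\max(|\delta_1|,|\delta_2|)\le\Delta\le c_0/N_j$, then*
$$|a|N_j^2\Delta|\delta_1|\le C_0\big\|(a\mathbf e_{\theta_1}-b_1\mathbf e_{t_1})-(a\mathbf e_{\theta_2}-b_2\mathbf e_{t_2})\big\|_{j,\theta_1}.$$

**Proof:** Write $N=N_j$. Let $\varphi$ be a trigonometric polynomial with frequencies in $\{N+1,\dots,2N\}$ such that $|\varphi(u)|\le C(1+N|u-\theta|)^{-2}$. For $x=\sum_qb_q\mathbf e_{u_q}$, orthogonality and the Cauchy–Schwarz inequality give
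$$\Big|\sum_qb_q\varphi(u_q)\Big|=N\Big|\int\varphi\,F_jx\Big|\le C\|x\|_{j,\theta}.\tag{10}$$
The polynomial
$$T(u)=e((N+1)u)\Big(\frac4N\sum_{k=0}^{N/4-1}e(ku)\Big)^4$$
has frequencies in $\{N+1,\dots,2N-3\}$. It satisfies $|T(u)|\le C(1+N|u|)^{-4}$ and $|T(u)-1|\le4\pi N|u|$.

(i) Let $x=a\mathbf e_\theta-b\mathbf e_t$. Taking $\varphi(u)=N(e(u-t)-1)T(u-\theta)$ in (10) gives $|a|N|t-\theta|\le C\|x\|_{j,\theta}$. Taking $\varphi(u)=T(u-t)$ gives $|aT(\theta-t)-b|\le C\|x\|_{j,\theta}$. The claim follows from these two bounds.

(ii) Apply (10) with $\theta=\theta_1$ and
$$\varphi(u)=N^2(e(u-t_1)-1)(e(u-t_2)-1)\,T(u-\theta_1).$$
Since $\varphi(t_1)=\varphi(t_2)=0$, the left side of (10) is $|a|\,|\varphi(\theta_1)-\varphi(\theta_2)|$. Moreover,
$$\varphi(\theta_1)=-(2\pi N)^2\delta_1(\Delta+\delta_2)(1+O(c_0)),\qquad \varphi(\theta_2)=(2\pi N)^2\delta_2(\Delta-\delta_1)(1+O(c_0)).$$
For small $c_0$ their real parts have opposite signs. Hence $|\varphi(\theta_1)-\varphi(\theta_2)|\ge cN^2\Delta|\delta_1|$. $\blacksquare$

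We now bound the mass of the locations at which $g$ imitates a displacement of the jump on many consecutive levels. Put $C_1=200K$ and $C_2=C_0(1+\sqrt{C_1})$. Let $R\ge4$ be a power of two with $2^{-R/2}\le c_0$, and let $R+2\le j\le\bar n$. Define $B_{j,R}$ as the compact set of those $\theta$ for which some pair $(b,t)$ satisfies
$$\sum_{l=j-R}^{j}\rho_l^{-2}\|g+a\mathbf e_\theta-b\mathbf e_t\|_{l,\theta}^2\le C_1R,\tag{11}$$
$$C_2\sqrt R\,h_j\le|t-\theta|\le C_2\sqrt R\,h_{j+1},\qquad|b-a|\le2^{R/16}\rho_j.\tag{12}$$

**Proposition 2.** *Let $g\in G_s(L)$ and $\nu\in\mathcal P_d$. Then*
$$\nu(B_{j,R})\le CR^{-1}z_j^{-\gamma}\,\omega(R)^d,\qquad\omega(R)=\begin{cases}1,&\beta<5/2,\\R^{-1/2},&\beta=5/2,\\2^{-cR},&\beta>5/2.\end{cases}\tag{13}$$
*If $d=1$, then also $\nu(B_{j,R})\le C2^{-cR}$, for every $\beta>3/2$.*

**Proof:** *Step 1.* Let $\theta\in B_{j,R}$, with associated pair $(b,t)$. Since $j\le\bar n$ and $R\le C\Lambda$,
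$$N_j|t-\theta|\le C\sqrt R\,\varepsilon^\chi\le\varepsilon^{\chi/2}\le2^{-cR}.\tag{14}$$
So Lemma 2(i) applies at each level $l\in[j-R,j]$. With (11) and (12) it gives
$$C_2\sqrt R\,2^{l-j}\rho_j\le C_0\big(\|g\|_{l,\theta}+\sqrt{C_1R}\,\rho_l\big).$$
Since $\rho_l\le2^{l-j}\rho_j$, we obtain
$$\|g\|_{l,\theta}\ge\sqrt R\,2^{l-j}\rho_j,\qquad j-R\le l\le j.\tag{15}$$

Divide $\mathbb T$ into $N_j$ cells of length $1/N_j$. By (15) and Lemma 1(i), $\|g\|_{j,u}^2\ge R\rho_j^2/4$ for every $u$ in a cell that meets $B_{j,R}$. On the other hand, $\int\|g\|_{j,u}^2\,du\le CL^2N_j^{-2s-2}$. By (7), the number of such cells is at most
$$CR^{-1}z_j^{-\gamma}N_j^d.\tag{16}$$

*Step 2.* We claim that, within a cell, $B_{j,R}$ is covered by two arcs of length $C\omega(R)/N_j$. Together with (16) and $\nu\in\mathcal P_d$, this proves (13). The claim is trivial for $\beta<5/2$, so let $\beta\ge5/2$.

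Take points $\theta_1$ and $\theta_2=\theta_1+\Delta$ of $B_{j,R}$ in the same cell, with $\Delta>0$. Suppose that their displacements $\delta_1=t_1-\theta_1$ and $\delta_2=t_2-\theta_2$ have the same sign. It suffices to show that $N_j\Delta\le C\omega(R)$. If $\Delta<2\max(|\delta_1|,|\delta_2|)$, this follows from (14).

Otherwise, add the inequalities (11) for the two points. There is a level $l\in[j-R,j-R/2]$ at which both summands are at most $4C_1$. Subtracting the two residuals cancels $g$, so by Lemma 1(i)
$$\big\|(a\mathbf e_{\theta_1}-b_1\mathbf e_{t_1})-(a\mathbf e_{\theta_2}-b_2\mathbf e_{t_2})\big\|_{l,\theta_1}\le6\sqrt{C_1}\,\rho_l.$$
Also $\Delta\le1/N_j\le c_0/N_l$. Lemma 2(ii) and the bound $|\delta_1|\ge\sqrt R\,h_j$ now give
$$N_j\Delta\le\frac C{\sqrt R}\,\frac{N_j^2\rho_l}{N_l^2\rho_j}=\frac C{\sqrt R}\,2^{-(j-l)(\beta-5/2)}\le C\omega(R).$$

*Step 3.* Let $d=1$ and $l=j-R/4$, so that $N_l\ge2^{3R/4}$. If $B_{j,R}$ is not empty, fix one of its points $\theta_0$, with pair $(b_0,t_0)$. Put $x=a\mathbf e_{\theta_0}-b_0\mathbf e_{t_0}$.

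By (12), $|x_k|\le C2^{R/16}\rho_j$ for $k\le2N_l$. Parseval's identity then gives $\int|F_lx|^2\le C2^{-5R/8}\rho_j^2$. By (11) and Lemma 1(ii), $\int|F_l(g+x)|^2\le C_1R\rho_l^2$. These two inequalities bound $\int|F_lg|^2$. Using Lemma 1(ii), (15) and Markov's inequality, we get
$$\nu(B_{j,R})\le C\,\frac{R\rho_l^2+2^{-5R/8}\rho_j^2}{R\,2^{-R/2}\rho_j^2}\le C\big(2^{-(2\beta-3)R/4}+2^{-R/8}\big).\qquad\blacksquare$$

### 4.2 Proof of Theorem 1

Let $j=j_*$. On $\mathcal A$ the pair $(a,\theta)$ takes part in the minimization. By Lemma 1(i),
$$\|y-\hat a_*\mathbf e_{\hat\theta_*}\|_{j,\theta}\le2\|g+\zeta\|_{j,\theta}.$$
The triangle inequality and Lemma 2(i) give
$$|a|N_j|\hat\theta_*-\theta|\le3C_0\|g+\zeta\|_{j,\theta}.$$
By (8), Lemma 1(iv) and (7), the squared risk on $\mathcal A$ is at most $Ch_{j_*}^2\le C\psi^2$. Proposition 1 completes the proof. $\blacksquare$

### 4.3 Proof of Theorem 2

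Put $N=N_*$, $m=\lceil N^d\rceil$ and $x_q=q/m$ for $q=1,\dots,m$. Let $\nu$ be the equal mixture of the uniform laws on the arcs $[x_q,x_q+1/N]$. By Lemma 4 of the Appendix, $\nu\in\mathcal P_d$. Let $U$ be the union of the arcs $[x_q-1/N,x_q+2/N]$. Its measure is at most $3m/N$.

Consider the probability density $\phi(u)=6\cos^2(3\pi u)\mathbf 1\{|u|\le1/6\}$, and put $\phi_N(u)=N\phi(Nu)$. For $k\le N$ we have $\hat\phi_k=\int\phi_N(u)e(ku)\,du\ge1/2$. Draw the nuisance, independently of $\theta$ and $\zeta$, as
$$g_k=\mathbf 1\{k\le N\}\,\frac{\tau}{\hat\phi_k}\int_Ue(ku)\,dW'(u),\qquad\tau=c_1\varepsilon N^\beta,$$
where $W'$ is a Wiener process. Then
$$E\sum_kk^{2s}|g_k|^2\le C\tau^2N^{2s+d}=Cc_1^2L^2 .$$
Fix $c_1$ so small that $P\{g\notin G_s(L)\}\le1/6$.

Let $\bar P_\theta$ be the resulting law of $y$ given $\theta\in\operatorname{supp}\nu$. For $k\le N$,
$$y_k=\hat\phi_k^{-1}\int_Ue(ku)\,dX(u)+\zeta_k,\qquad dX(u)=a\phi_N(u-\theta)\,du+\tau\,dW'(u).$$
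By data processing, the Kullback–Leibler divergence between $\bar P_\theta$ and $\bar P_{\theta+2\delta}$ is at most
$$\frac{2a^2\delta^2N^3\int(\phi')^2}{\tau^2}+\sum_{k>N}\frac{(4\pi ka\delta)^2}{2\varepsilon^2\sigma_k^2}\le\frac{C\delta^2}{\psi^2}.$$
Choose $\delta=c\psi$ so that the total variation distance is at most $1/4$.

For any estimator $\check\theta$, put $p(\theta)=\bar P_\theta\{|\check\theta-\theta|\ge\delta\}$. Then $p(\theta)+p(\theta+2\delta)\ge3/4$ whenever both points lie in $\operatorname{supp}\nu$. Integrating over each arc, and using $N\delta\to0$, gives $\int p\,d\nu\ge1/3$. So the event $\{|\check\theta-\theta|\ge\delta,\ g\in G_s(L)\}$ has probability at least $1/6$, and $\mathcal R^2[\check\theta;\mathcal P_d]\ge\delta^2/6$. $\blacksquare$

### 4.4 Proof of Theorem 3

Write $N=N_0$ and put
$$A=\sigma^2\varepsilon^2N^{2\beta+s-1},\quad v_k=\max\{\varepsilon^2\sigma_k^2,\,Ak^{1-s}\},\quad\tau_k^2=v_k-\varepsilon^2\sigma_k^2,\quad H=\sum_k\frac{k^2}{v_k}.$$
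Note that $k/v_k\le k^s/A$, with equality when $\tau_k>0$. Also $\tau_k=0$ for $k>2N$. Comparison with integrals gives
$$2\sum_kk^{2s}\tau_k^2\sim2\sigma^2\varepsilon^2N^{2\beta+2s+1}\int_0^1(x^{1+s}-x^{2\beta+2s})\,dx=L^2,\tag{17}$$
$$H\sim\frac{N^{s+2}}A\Big(\frac1{s+2}+\frac1{2\beta-3}\Big).$$
The theorem therefore asserts that the squared minimax risk is $(1+o(1))(4\pi^2a^2H)^{-1}$.

*Step 1: upper bound.* Let $\check\theta$ minimize $|\widehat S|$ over $\mathcal I$, where
$$\widehat S(t)=\Im\sum_{k\le N\Lambda}\frac k{v_k}\,y_k\,e(-kt),\qquad\widehat S'(t)=-2\pi\,\Re\sum_{k\le N\Lambda}\frac{k^2}{v_k}\,y_k\,e(-kt).$$
We split the last sum according to (3).

- On $\mathcal A$ the harmonic contributes $aH(1+o(1))$, uniformly in $t\in\mathcal I$, because $N\Lambda/N_J\to0$.
- By the Cauchy–Schwarz inequality, the nuisance contributes at most $L(N\Lambda)^{3/2}/A=o(H)$.
- The noise term has variance at most $2(N\Lambda)^2H\le\varepsilon^cH^2$. By Lemma 3, its supremum is $o(H)$ outside a negligible event.

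Hence, outside a negligible event, $\widehat S'=-2\pi aH(1+o(1))$ on $\mathcal I$. By monotonicity, $\widehat S(\check\theta)$ lies between $0$ and $\widehat S(\theta)$. Therefore
$$|\check\theta-\theta|\le(1+o(1))\frac{|\widehat S(\theta)|}{2\pi|a|H}.$$
The harmonic does not contribute to $\widehat S(\theta)$. By Parseval's identity and (17),
$$\int E_{\theta,g}\widehat S(\theta)^2d\theta\le\sum_k\frac{k^2}{v_k^2}\Big(\frac{|g_k|^2}2+\varepsilon^2\sigma_k^2\Big)\le(1+o(1))\sum_k\frac{k^2}{v_k^2}\big(\tau_k^2+\varepsilon^2\sigma_k^2\big).$$
The last sum equals $H$, which proves the upper bound.

*Step 2: lower bound.* Fix $\eta\in(0,1)$ and draw $g_k=\sqrt{1-\eta}\,\tau_k\xi_k'$, where $\xi'$ is an independent copy of $\xi$. Then $\sum k^{2s}|g_k|^2$ is a sum of at most $2N$ independent exponential variables with means at most $CL^2/N$. Its expectation tends to $(1-\eta)L^2$. By Bernstein's inequality, $P\{g\notin G_s(L)\}\le\exp(-c\eta^2N)$, so this event contributes $o(1/H)$ to the Bayes risk.

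After $g$ is integrated out, $y$ is $a\mathbf e_\theta$ plus independent Gaussian noises, with variance at least $(1-\eta)v_k$ in each real coordinate. The Fisher information about $\theta$ is thus at most $I=4\pi^2a^2H/(1-\eta)$.

The uniform law is a mixture of the translates $\phi(\cdot-x)$ of the density of Section 4.3, which has finite Fisher information $I_\phi$. The map $t\mapsto|t-x+1/4|$ from $\mathbb T$ to $\mathbb R$ is 1-Lipschitz, and it is isometric on the support of $\phi(\cdot-x)$. So the van Trees inequality (Gill and Levit 1995) bounds the Bayes squared risk under each translate from below by $1/(I+I_\phi)$. Let $\varepsilon\to0$ and then $\eta\to0$. $\blacksquare$

### 4.5 Proof of Theorem 4

Fix $g\in G_s(L)$ and $\nu\in\mathcal P_d$.

*Step 1: a reference level.* Let $n=n(\theta)$ be the smallest level $n\ge j_*$ such that $\|g\|_{l,\theta}\le\rho_l$ for all $l\ge n$. By (9), $n\le\bar n$. If $n(\theta)=q>j_*$, then $\|g\|_{q-1,\theta}>\rho_{q-1}$. By (8), this has $\nu$-probability at most $Cz_q^{-\gamma}$. Hence
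$$\int h_{n(\theta)}^2\,\nu(d\theta)\le C\psi^2\sum_{q\ge j_*}z_q^{2\beta-3-\gamma}\le C\psi^2.\tag{18}$$

For fixed $\theta$, let $Q$ be the smallest integer $w\ge1$ such that
$$\sum_{l\in\mathcal L}V_l\le\frac K4\,(w+\#\mathcal L)$$
for every finite interval of levels $\mathcal L$ containing $n$. There are at most $m$ such intervals of cardinality $m$. By Lemma 1(iv),
$$P\{Q>w\}\le\sum_{m\ge1}m\,2^m\exp\{-2\beta(w+m)\}\le C\exp(-2\beta w).$$
Since $2^{2\beta-3}<\exp(2\beta)$, (18) yields
$$\int E\big[Q\,h_{n+Q+1}^2\big]\,\nu(d\theta)\le C\psi^2.\tag{19}$$

*Step 2: the basic inequality.* From now on we work on $\mathcal A$. For $l\ge n$ we have $D_l(a,\theta)\le2+2V_l$. Hence $\operatorname{Crit}(n,a,\theta)\le K(n+Q)$, and the minimizer satisfies
$$\sum_{l=\hat j}^qD_l(\hat a,\hat\theta)\le K(n+Q+q+1-2\hat j),\qquad\hat j\le q<J.\tag{20}$$

Suppose first that $\hat j\ge n$. Taking $q=\hat j$ in (20) gives $\hat j\le n+Q+1$ and $D_{\hat j}(\hat a,\hat\theta)\le2KQ$. By the definition of $Q$, also $D_{\hat j}(a,\theta)\le CQ$. Lemmas 1(i) and 2(i) imply
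$$|\hat\theta-\theta|\le C\sqrt Q\,h_{n+Q+1}.\tag{21}$$

Suppose now that $r=n-\hat j>0$. Take $q=n$ in (20), recentre at $\theta$ by Lemma 1(i), and subtract the noise. This gives
$$\sum_{l=n-r}^n\rho_l^{-2}\|g+a\mathbf e_\theta-\hat a\mathbf e_{\hat\theta}\|_{l,\theta}^2\le8K(Q+2r+1)+\frac K2(Q+r+1)\le25K(Q+r).\tag{22}$$
Since $\|g\|_{n,\theta}\le\rho_n$, Lemma 2(i) at level $n$ gives
$$\frac{|\hat a-a|}{\rho_n}+\frac{|\hat\theta-\theta|}{h_n}\le C_0\Big(1+\sqrt{25K(Q+r)}\Big).\tag{23}$$

*Step 3: the remaining errors occur only on the sets $B_{j,R}$.* Let $r_0$ be a large constant, chosen below. If $r\le\max(Q,r_0)$, then (23) implies (21), with a larger constant. The bound (21) also holds if $|\hat\theta-\theta|\le h_n$.

It remains to treat the case $r>\max(Q,r_0)$ and $|\hat\theta-\theta|>h_n$. Let $R$ be the power of two with $2R\le r<4R$. The right sides of (22) and (23) are then at most $C_1R$ and $C_2\sqrt R$ respectively. Define the integer $j$ by
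$$C_2\sqrt R\,h_j<|\hat\theta-\theta|\le C_2\sqrt R\,h_{j+1}.$$
By (23), $j<n$. Since $h_n<C_2\sqrt R\,h_{j+1}$, we also have $n-j\le C\ln R$, with $C$ independent of $r_0$. We can therefore fix $r_0$ so large that
$$R\ge4,\qquad2^{-R/2}\le c_0,\qquad n-j\le R,\qquad C_2\sqrt R\,\rho_n\le2^{R/16}\rho_j.$$
Then $j-R\ge n-r\ge2$, and $(\hat a,\hat\theta)$ satisfies (11) and (12). Thus $\theta\in B_{j,R}$.

In this case the error is at most $\lambda\psi$ unless $C_2\sqrt R\,h_{j+1}>\lambda\psi$. By (7), (19), (21) and Proposition 1,
$$\int E_{\theta,g}|\hat\theta-\theta|^2\,\nu(d\theta)\le C\lambda^2\psi^2+C\Sigma,\qquad\Sigma=\sum_{R,j}Rh_j^2\,\nu(B_{j,R}).\tag{24}$$
The sum runs over the pairs for which $B_{j,R}$ is defined and $z_j^{\beta-3/2}\ge c\lambda/\sqrt R$. In particular, $R\le C\Lambda$.

*Step 4: summation.* Let $d<1$ and put $p=(2s+3+d)/(\beta-3/2)$, so that $p+2=\gamma/(\beta-3/2)$. By (7) and (13), a term of $\Sigma$ is at most $C\psi^2z_j^{-(2s+3+d)}\omega(R)^d$. Summing the geometric series in $j$ gives
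$$\Sigma\le C\psi^2\lambda^{-p}\sum_RR^{p/2}\omega(R)^d .$$
The remaining sum is over powers of two $R\le C\Lambda$. It is bounded by:

- $C\Lambda^{p/2}$, if $d=0$ or $\beta<5/2$;
- $C\Lambda^{(2s+3)/2}$, if $\beta=5/2$;
- $C$, if $d>0$ and $\beta>5/2$.

By (6), each of these bounds equals $C\lambda^{p+2}$. Hence $\Sigma\le C\lambda^2\psi^2$.

Finally let $d=1$, so that $\lambda=1$. Since $2\beta-2<\gamma$, a weighted geometric mean of the two bounds of Proposition 2 gives $\nu(B_{j,R})\le Cz_j^{-(2\beta-2)}2^{-cR}$. Therefore
$$\Sigma\le C\psi^2\sum_{R,j}R\,2^{-cR}z_j^{-1}\le C\psi^2\sum_RR^{1+1/(2\beta-3)}2^{-cR}\le C\psi^2 .$$
Substituting into (24) completes the proof. $\blacksquare$

### 4.6 Proof of Theorem 5

We apply the constrained risk argument of Brown and Low (1996) to a random pair of hypotheses. Under one of them, the jump falls on one of $m$ bumps of the background. Under the other, that bump is absent and the jump is displaced.

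*Step 1: parameters.* We choose a frequency $N$, a width $w$ and an integer $m$.

- If $d=0$, take $N=N_*\Lambda^{-1/\gamma}$, $w=0$ and $m=1$.
- If $d>0$ and $\beta<5/2$, take $N=N_*\Lambda^{-1/\gamma}$, $w=1/N$ and $m=\lceil w^{-d}\rceil$.
- If $d>0$ and $\beta=5/2$, take $N=N_*\Lambda^{-(1+d/2)/\gamma}$, $w=1/(N\sqrt\Lambda)$ and $m=\lceil w^{-d}\rceil$.

For a small constant $c_1$, put $\delta=c_1|a|^{-1}\varepsilon\sqrt\Lambda\,N^{\beta-3/2}$. In all three cases
$$\delta=c_1\lambda\psi,\qquad ma^2\delta^2N^{2s+3}\le2c_1^2L^2,\qquad w^2\sum_{k\le N}k^{4-2\beta}\le CN^{3-2\beta}.\tag{25}$$

*Step 2: the hypotheses.* Divide $\mathbb T$ into $2m$ equal arcs. Draw $x_1,\dots,x_m$ in turn, each uniformly from the union of the arcs not yet occupied. This sequence is exchangeable. Let $u$ be independent of it and uniform on $[0,w]$, with $u=0$ if $w=0$. Write $\mathbf P$ and $\mathbf E$ for probability and expectation over these variables. For $\iota\in\{0,1\}$ set
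$$\theta^{(1)}=x_m+u,\qquad\theta^{(0)}=\theta^{(1)}+\delta,\qquad g_k^{(\iota)}=\mathbf 1\{k\le N\}\,a\big(e(k\delta)-1\big)\sum_{q=1}^{m-1+\iota}e(kx_q).$$
The construction has two properties.

(a) The points $x_1,\dots,x_{m-1}$ determine $g^{(0)}$. Given these points, $\theta^{(0)}$ has a density bounded by $2$.

(b) The unordered set $\{x_1,\dots,x_m\}$ determines $g^{(1)}$. Given this set, the law of $\theta^{(1)}$ belongs to $\mathcal P_d$. This follows from Lemma 4, and is trivial for $d=0$.

The means of $e(k\,\cdot)$ over the $2m$ arcs sum to zero. Hence $\mathbf E\,e(k(x_q-x_{q'}))\le0$ for $q\ne q'$, and by (25)
$$\mathbf E\sum_kk^{2s}|g_k^{(\iota)}|^2\le Cma^2\delta^2N^{2s+3}\le Cc_1^2L^2 .$$
For small $c_1$, the event $\mathcal E=\{g^{(0)},g^{(1)}\in G_s(L)\}$ therefore has $\mathbf P(\mathcal E)\ge1/2$.

*Step 3: comparison.* Let $P_\iota$ be the law of $y$ with parameters $(\theta^{(\iota)},g^{(\iota)})$. The two means of $y_k$ differ by
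$$\mu_k=a\big(e(k\delta)-1\big)\,e(kx_m)\,\big(e(ku)-\mathbf 1\{k\le N\}\big).$$
By (25),
$$\ln\int\Big(\frac{dP_1}{dP_0}\Big)^2dP_0=\sum_k\frac{|\mu_k|^2}{\varepsilon^2\sigma_k^2}\le\frac{Ca^2\delta^2}{\varepsilon^2}\Big(w^2\sum_{k\le N}k^{4-2\beta}+\sum_{k>N}k^{2-2\beta}\Big)\le Cc_1^2\Lambda.$$
Take $c_1=c_1(\eta)$ so small that this is at most $\eta\Lambda$.

Put $p_\iota=P_\iota\{|\check\theta-\theta^{(\iota)}|\ge\delta/2\}$. The Cauchy–Schwarz inequality gives $1-p_1\le(\varepsilon^{-\eta}p_0)^{1/2}$. By (a) and the assumption on $\check\theta$,
$$\mathbf E[p_0\mathbf 1_{\mathcal E}]\le8\delta^{-2}\mathcal R^2[\check\theta;\mathcal U]\le8c_1^{-2}\varepsilon^{2\eta}.$$
Hence $\mathbf E[p_1\mathbf 1_{\mathcal E}]\ge1/2-O(\varepsilon^{\eta/2})\ge1/4$. By (b), the same expectation is at most $4\delta^{-2}\mathcal R^2[\check\theta;\mathcal P_d]$. Thus $\mathcal R[\check\theta;\mathcal P_d]\ge\delta/4=c_1\lambda\psi/4$. $\blacksquare$

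## Appendix

**Lemma 3.** *Let $Z(u)=\sum_{k=1}^nc_k\xi_k\,e(-ku)$, with $E|Z(u)|^2\le v$. Then $P\{\sup|Z|>x\}\le7n\exp(-x^2/(4v))$.*

**Proof:** Bernstein's inequality for trigonometric polynomials gives $\sup|Z'|\le2\pi n\sup|Z|$. So the maximum of $|Z|$ over $7n$ equispaced points is at least $\frac12\sup|Z|$. At each point, $|Z(u)|^2$ is exponential with mean at most $v$. Apply the union bound. $\blacksquare$

**Lemma 4.** *Let $0<w\le1$ and $m\ge w^{-d}$. Let $x_1,\dots,x_m$ lie in distinct arcs of a partition of $\mathbb T$ into $2m$ equal arcs. Then the equal mixture $\nu$ of the uniform laws on $[x_q,x_q+w]$ belongs to $\mathcal P_d$.*

**Proof:** An arc of length $h$ contains at most $2mh+2$ of the points. So its $\nu$-mass is at most $2h+2w^d$, which is at most $4h^d$ if $h\ge w$. The same count bounds the density of $\nu$ by $4w^{d-1}$. For $h<w$ the mass is therefore at most $4hw^{d-1}\le4h^d$. $\blacksquare$

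**Proof of Lemma 1:** Write $N=N_j$.

(i) We have $1+N|u-t'|\le2(1+N|u-t|)$, so $\kappa_j(u-t)\le4\kappa_j(u-t')$.

(ii) The first two inequalities hold because $\kappa_j\ge1$ and $\int\kappa_j\le3$. For each integer $q\ge0$, the set $\{t:\ q\le N|u-t|<q+1\}$ is covered by two arcs of length $1/N$. Hence
$$\int\kappa_j(u-t)\,\nu(dt)\le1+2MN^{1-d}\sum_{q\ge0}(1+q)^{-2}\le CN^{1-d}.$$
Fubini's theorem gives the third inequality.

(iii) We have $\sum_{k=N+1}^{2N}|g_k|^2\le CL^2N^{-2s}$. Apply the Cauchy–Schwarz inequality and Parseval's identity.

(iv) The spectral windows are disjoint, which gives independence. For each $u$, the variable $|F_j\zeta(u)|^2/\rho_j^2$ is exponential with mean at most $1$. So $E\exp\{|F_j\zeta(u)|^2/(2\rho_j^2)\}\le2$. Apply Jensen's inequality with the probability density proportional to $\kappa_j(\cdot-\theta)$, and use $\int\kappa_j\le3$. $\blacksquare$
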